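\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ee}{{\mathbf e}}
\newcommand{\bb}{{\mathbf b}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Long delays restore the small-gain condition\\
for noisy monotone systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
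We consider a contracting cooperative system with additive inputs and
nondegenerate additive white noise, closed by a delayed negative feedback. Each
component of the feedback is bounded and has negative derivative in the
variables that it reads, and these variables enter the open loop linearly. We
prove that, whatever the gain and however weak the noise, the random small-gain
condition holds for all sufficiently long delays. The closed loop then has a
unique random equilibrium, which attracts all solutions exponentially. Without
noise, the same loops can oscillate for all long delays.
\end{abstract}

\section{Introduction}

\emph{Monotone systems with inputs and outputs}, introduced by Angeli and
Sontag~\cite{AS03}, reduce the study of many negative feedback loops to the
iteration of one map, the characteristic. If the iterates converge globally,
then so does the closed loop. This \emph{small-gain condition} does not depend
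on delays in the feedback~\cite{ES06}, and it is closest to being necessary when
the delay is long: for scalar equations and for chains, a repelling fixed point
of the characteristic then produces oscillations~\cite{MPN86,AS08}.

Marcondes de Freitas and Sontag~\cite{MS12} asked how much of this theory
survives in the presence of noise. They defined characteristics for random
dynamical systems and outlined a small-gain theorem, which they proved
in~\cite{MS15}. Jiang and Lv treated additive white noise, without and with
delays~\cite{JL16,JL23}. A random characteristic acts on a space of random
variables, and the difficulty is to know when its iterates converge. The
verifications that we know of rest on contraction estimates which limit the
strength of the feedback. The same is true of the recent stability theorem of
Lv~\cite[Theorem 4.1]{Lv25}, which needs no monotonicity, but asks for a
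Lipschitz constant that is exponentially small in the delay. Synchronization by
noise is known without a restriction on the gain when the closed loop itself
preserves an order~\cite{CS04,FGS17b}, which negative feedback loops in general
do not.

We show that for long delays no restriction on the gain is needed. Consider
\begin{equation}\label{eq:closed}
 dx=\big[f(x(t))+h(x(t-\tau))+v(\theta_t\omega)\big]\,dt+\sigma\,dW,
 \qquad x\in\R^n .
\end{equation}
Here $f$ is cooperative and contracting, $h$ is bounded, each entry of $Dh$ is
identically zero or everywhere negative, and the variables read by $h$ enter $f$
linearly. Both Jacobians are bounded and Lipschitz, $\sigma$ is invertible, and
$v$ is a bounded stationary signal independent of $W$. Our main result, Theorem
\ref{thm:main}, states that \emph{the random small-gain condition holds for every
sufficiently large $\tau$}. All solutions then converge to one stationary
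solution, at an exponential rate of at least a constant times $1/\tau$. Thus the
regime in which the deterministic condition is most needed is one in which its
random counterpart holds automatically. As far as we know, this is new already
for $dx=-[x+g\tanh x(t-\tau)]\,dt+\sigma\,dW$ with $g>1$ and $\sigma$ small.

The proof follows a small perturbation through $N$ passes around the loop. When
the delay is long, different passes hardly overlap, so there are no
cancellations, and the Cameron--Martin formula bounds the \emph{mean}
amplification uniformly in $N$ (Section \ref{sec:linear}). The amplification is
also the partition function of a directed polymer in dimension $1+1$, whose
environment is the solution itself. We extract independent coins from this
dependent environment, and use them to show that the \emph{typical} amplification
is exponentially small (Section \ref{sec:typical}). Section \ref{sec:sgt} returns
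to the nonlinear system.

Several ideas are borrowed. The planar picture of a long delay, and the analogy
between linearized dynamics and polymers, come from
physics~\cite{AGLM92,PP98}. For polymers in independent environments, the
exponential gap between mean and typical values is due to Comets and
Vargas~\cite{CV06}, and we follow the fractional moment method of
Lacoin~\cite{La10}. Lemma \ref{lem:test} is a variant of the quadratic test for an
anomalous path of Chatterjee and Zeitouni~\cite{CZ18}; see also~\cite{ACHZ08}. The
extraction of coins is in the spirit of the Bernoulli decompositions
of~\cite{AGKW09}. The doubled system of Section \ref{sec:sgt} is that
of~\cite{ESS06}, and the passage from local to global stability follows a
familiar pattern~\cite{FGS17a}.

\section{RDS's with Inputs and Outputs}

We use the terminology of~\cite{Ar98,MS12}. The measure preserving dynamical
system $\theta$ on $(\Omega,\F,\P)$ is the product of the shift on two-sided
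$n$-dimensional Wiener space and an arbitrary second system. The bounded random
variable $v\colon\Omega\to\R^n$ depends only on the second factor. We write $\F_t$
for the $\sigma$-algebra generated by the second factor and the increments of the
Wiener process $W$ before time $t$. A random variable $r$ is \emph{tempered} if
$\sup_{t\in\R}e^{-\epsilon|t|}|r(\theta_t\omega)|<\infty$ for all $\epsilon>0$ and
$\theta$-almost all $\omega$, that is, all $\omega$ in an invariant set of full
measure.

Vectors and matrices are ordered entrywise. We denote by $|\cdot|$ the maximum
norm and its induced matrix norm, and by $|\cdot|_2$ the Euclidean norm. We set
$\one:=(1,\dots,1)^\top$, and $\one_J$ is the function equal to $\one$ on an
interval $J$ and to $0$ elsewhere.

\subsection{The Open Loop}

The open loop has input $u$, output $h(x)$, and dynamics
\begin{equation}\label{eq:open}
 dx=\big[f(x)+u(t)+v(\theta_t\omega)\big]\,dt+\sigma\,dW .
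\end{equation}
Throughout, $f,h\colon\R^n\to\R^n$ have bounded, Lipschitz continuous Jacobians,
and we assume the following.
\begin{itemize}
\item[(H1)] The off-diagonal entries of $Df$ are nonnegative, and there are $a>0$
and a vector $\nu$ with positive entries such that $Df(x)\nu\le-a\nu$ for all $x$.
\item[(H2)] $h$ is bounded and nonconstant, and each entry of $Dh$ is either
identically zero or everywhere negative.
\item[(H3)] Call a variable \emph{measured} if $h$ depends on it. Then $Df$ does
not depend on the measured variables.
\item[(H4)] The constant $n\times n$ matrix $\sigma$ is invertible.
\end{itemize}
Rescaling the coordinates, we take $\nu=\one$. Fix $L\ge a$ with $|Df|,|Dh|\le L$,
and let $H:=\sup|h|$. Let $\ee\in\{0,1\}^n$ be the indicator vector of the measured
variables. Then
\begin{equation}\label{eq:e}
 f(x+s\ee)=f(x)+s\bb,\qquad \lim_{s\to\infty}Dh(x+s\ee)=0,
\end{equation}
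where $\bb$ is a constant vector and the limit is locally uniform in $x$. The
first identity follows from (H3). For the second, $s\mapsto h(x+s\ee)$ is bounded
and monotone with a Lipschitz derivative, so that derivative tends to zero. Now
use $|Dh|=|Dh\,\ee|$ and the Lipschitz continuity of $Dh$.

By (H1), if $A(t)$ takes values in the closed convex hull of the matrices $Df(x)$,
the fundamental matrix $\Psi$ of $\dot z=A(t)z$ satisfies
\begin{equation}\label{eq:Phi}
 \Psi(t,s)\ge e^{-L(t-s)}\,\mathrm{Id},\qquad |\Psi(t,s)|\le e^{-a(t-s)},
 \qquad t\ge s .
\end{equation}
The noise is additive, so all equations can be solved pathwise. Two solutions of
\eqref{eq:open}, with inputs $u$ and $\tilde u$, satisfy
\begin{equation}\label{eq:diff}
 (x-\tilde x)(t)=\Psi(t,s)(x-\tilde x)(s)+\int_s^t\Psi(t,r)(u-\tilde u)(r)\,dr
\end{equation}
for some such $\Psi$. In particular, the open loop is monotone.

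Constants $C,c>0$ may change from line to line. They depend on $f$, $h$, $\sigma$
and $\sup|v|$, but never on the initial state. They depend on the delay $\tau$, or
on the number $N$ of passes, only when a subscript says so.

\begin{lemma}\label{lem:moments}
Let $x$ be an adapted solution of \eqref{eq:open} with $|u|\le H$, and let $\bar x$
solve $\dot{\bar x}=f(\bar x)$, $\bar x(s)=x(s)$. For $t\ge s$,
\[
 \E\big[|x(t)-\bar x(t)|^2\,\big|\,\F_s\big]\le C,\qquad
 \E\Big[\sup_{[t,t+1]}|x|\,\Big|\,\F_s\Big]\le e^{-a(t-s)}|x(s)|+C .
\]
\end{lemma}

\begin{proof}
Let $d\xi=-\xi\,dt+\sigma\,dW$, $\xi(s)=0$. Then $y:=x-\xi$ satisfies
$|\dot y-f(y)|\le C(1+|\xi|)$. By \eqref{eq:Phi},
\[
 |x(t)-\bar x(t)|\le|\xi(t)|+C\int_s^te^{-a(t-r)}(1+|\xi(r)|)\,dr ,
\]
and $|\bar x(t)|\le e^{-a(t-s)}|x(s)|+|f(0)|/a$. Finally,
$\E\sup_{[t,t+1]}|\xi|^2\le C$.
\end{proof}

\subsection{Characteristics and Feedback}

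Let $u$ be a tempered random variable in $\R^n$. Subtracting the stationary
Ornstein--Uhlenbeck process in the same way, we see from \eqref{eq:Phi} and
\eqref{eq:diff} that equation \eqref{eq:open}, with input $u(\theta_t\omega)$, has
exactly one solution on $\R$ of subexponential growth. It is the pullback limit of
the solutions with tempered initial states. Its value at time $0$ is the
\emph{input to state characteristic} $\K(u)(\omega)$. The map $\K$ preserves order
and $\F_0$-measurability, and
\begin{equation}\label{eq:Kcont}
 |\K(u)-\K(\tilde u)|(\omega)\le\int_0^\infty
 e^{-ar}|u-\tilde u|(\theta_{-r}\omega)\,dr .
\end{equation}
The \emph{input to output characteristic with delay $\tau$} is the order-reversing
map
\[
 \K_\tau(u)(\omega):=h\big(\K(u)(\theta_{-\tau}\omega)\big).
\]

\begin{definition}[Small-Gain Condition \cite{MS12,MS15}]
The \emph{small-gain condition} holds at delay $\tau$ if there is a random variable
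$u_*$ such that $\K_\tau^j(u)\to u_*$ as $j\to\infty$, $\theta$-almost everywhere,
for every tempered $u$.
\end{definition}

The iterates are bounded by $H$, so this convergence is tempered in the sense
of~\cite{MS12}. By \eqref{eq:Kcont}, the condition implies that $u_*$ is a fixed
point of $\K_\tau$, and that $\K_\tau^2$ has no other fixed point.

The feedback $u(t)=h(x(t-\tau))$ turns \eqref{eq:open} into \eqref{eq:closed}. This
equation generates a random dynamical system $\varphi$ on $C([-\tau,0];\R^n)$,
with the supremum norm $\|\cdot\|$. We write $x_t:=x(t+\cdot)$ for the state at
time $t$.

Until the statement of Theorem \ref{thm:main} we condition on the second factor of
$\Omega$, so that $v$ is a deterministic function of time. Our estimates depend
only on its bound. By the Markov property, they may therefore be restarted at any
time $s$, conditionally on $\F_s$.

\section{The Linearized Loop}\label{sec:linear}

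\subsection{Passes Around the Loop}

Let $\tau\ge2$, and let $x$ solve \eqref{eq:closed} with a deterministic initial
state $x_0=\eta$. Let $\Phi$ be the fundamental matrix of $\dot z=Df(x(t))z$, and
put $B(t):=-Dh(x(t))\ge0$. We shall study
\begin{equation}\label{eq:major}
 \dot z(t)=Df(x(t))z(t)+B(t-\tau)z(t-\tau),
\end{equation}
which is the variational equation with the sign of the feedback reversed. One pass
around the loop is described by the positive operator
\[
 (Tz)(t):=\int_{-\tau}^{t-\tau}\Phi(t,s+\tau)B(s)z(s)\,ds\quad(t\ge0),
 \qquad (Tz)(t):=0\quad(t<0).
\]
Let $z_j:=T^j\one_{[-1,0]}$ and $\Lambda:=2L/a$. By induction, $z_j$ vanishes before
time $j\tau-1$, and
\begin{equation}\label{eq:crude}
 |z_j(t)|\le\Lambda^je^{-a(t-j\tau)/2}.
\end{equation}
For integers $N\ge1$ and $k\ge0$, define the \emph{gain after $N$ passes} by
\[
 Y_{N,k}:=\one^\top z_N(N\tau+k).
\]
Since $z_N(t')\ge\Phi(t',t)z_N(t)$ for $t'\ge t\ge0$, \eqref{eq:Phi} gives
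\begin{equation}\label{eq:cover}
 T^N\one_{[-1,0]}\le\sum_{k\ge0}e^LY_{N,k}\,\one_{[N\tau+k-1,\,N\tau+k]} .
\end{equation}

\subsection{The Mean Gain}

\begin{lemma}\label{lem:mean}
If $N\Lambda^Ne^{-a\tau/2}\le1$ and $0\le k\le\tau-1$, then $\E Y_{N,k}\le C$.
\end{lemma}

\begin{proof}
The function $g(t):=B(t-\tau)\one_{[-1,0]}(t-\tau)$ is bounded by $L$ and supported
in $[\tau-1,\tau]$. It depends only on $\eta$, so it is deterministic. Let
$x^\epsilon$ solve \eqref{eq:closed} with $v+\epsilon g$ in place of $v$. The
derivative $w:=\partial_\epsilon x^\epsilon|_{\epsilon=0}$ satisfies $w=z_1-Tw$, so
\[
 w=\sum_{j\ge1}(-1)^{j-1}z_j ,
\]
a locally finite sum. Let $J:=\int\langle\sigma^{-1}g,dW\rangle$, and take $\bar x$
from Lemma \ref{lem:moments} with $s=0$. By the Cameron--Martin formula,
\[
 \E\big[x^\epsilon(t)-\bar x(t)\big]
 =\E\Big[(x(t)-\bar x(t))\,e^{\epsilon J-\epsilon^2\E J^2/2}\Big].
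\]
We may differentiate at $\epsilon=0$, because Gronwall's inequality bounds the
difference quotients of $x^\epsilon(t)$ by a deterministic constant. Hence
$|\E w(t)|=|\E[(x(t)-\bar x(t))J]|\le C$ for all $t$. At $t=N\tau+k$ the terms $z_j$
with $j>N$ vanish. By \eqref{eq:crude}, those with $j<N$ have total norm at most
$1$. Therefore $|\E z_N(t)|\le C+1$.
\end{proof}

\section{The Typical Gain}\label{sec:typical}

We now show that the mean of $Y_{N,k}$ is carried, up to an exponentially small
error, by an exponentially unlikely event. The event is supplied by a statistical
test.

\subsection{Detecting a Trail}

For positive integers $m$ and $R$, let $S:=\{1,\dots,m\}\times\{0,\dots,Rm\}$. A
\emph{trail} is a subset $\{(j,y_j):1\le j\le m\}$ of $S$ with $y_1\le\dots\le y_m$.

\begin{lemma}\label{lem:test}
Given $R$ and $b\ge1$, there is $c=c(R,b)>0$ such that, for all large $m$, some
Borel set $\mathcal E\subseteq[-b,b]^S$ has the following property. Let
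$\chi=(\chi_s)_{s\in S}$ be any independent random variables in $[-b,b]$, with means
$\mu_s$.
\begin{itemize}
\item[\emph{(1)}] If $\mu=0$, then $\P(\chi\in\mathcal E)\le e^{-cm}$.
\item[\emph{(2)}] If $\mu$ vanishes off some trail and $\sum_s\mu_s\ge m/4$, then
$\P(\chi\notin\mathcal E)\le e^{-cm}$.
\end{itemize}
\end{lemma}

\begin{proof}
Extend $\chi$ by zero to $\Z^2$. An \emph{$i$-square} is a dyadic square of $\Z^2$
of side $2^i$. Let $\ell:=2^r$, with $r$ to be chosen, and call the $r$-squares
\emph{blocks}. For $s\ne s'$, let $\kappa(s,s')$ be the sum of $2^{-i}$ over those
$i\in\{1,\dots,r\}$ for which $s$ and $s'$ lie in the same $i$-square. Put
$\kappa(s,s):=0$. For a block $Q$ define
\[
 G_Q:=\sum_{s,s'\in Q}\kappa(s,s')\chi_s\chi_{s'} .
\]
These random variables are independent.

A trail has at most $2^i$ points in each $i$-square, and it meets at most
$2\ell/2^i$ of the $i$-squares of $Q$. Write $\mu(P):=\sum_{s\in P}\mu_s$. In case
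(1), $\E G_Q=0$. In case (2), summing over the $i$-squares $P\subseteq Q$ and using
the Cauchy--Schwarz inequality,
\[
 \E G_Q=\sum_{i=1}^r2^{-i}\sum_P\Big(\mu(P)^2-\sum_{s\in P}\mu_s^2\Big)
 \ge\frac{r\,\mu(Q)^2}{2\ell}-b^2\ell .
\]
Next we bound the variance. For each $s$ there are at most $4^i$ points $s'$ whose
smallest common square with $s$ is an $i$-square, and for them
$\kappa(s,s')\le2^{1-i}$. So $\sum_{Q\times Q}\kappa^2\le4r\ell^2$. The contribution
of level $i$ to the vector $\kappa\mu$ is bounded by $b$, and is supported on at
most $2\ell2^i$ points of $Q$. So $\kappa\mu$ has Euclidean norm at most
$b\sum_{i\le r}(2\ell2^i)^{1/2}\le5b\ell$ on $Q$. The linear and quadratic terms of
$G_Q$ in $\chi-\mu$ are orthogonal. Hence, in both cases,
\[
 \operatorname{Var}G_Q\le4b^2(5b\ell)^2+2b^4\cdot4r\ell^2\le108\,b^4r\ell^2 .
\]

Let $\alpha:=1/(16(R+1))$. Call $Q$ \emph{rich} if $\mu(Q)\ge\alpha\ell$, and
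\emph{marked} if $G_Q\ge\alpha^2r\ell/4$. Take $r\ge8b^2/\alpha^2$, and put
$\delta_r:=64\cdot108\,b^4/(\alpha^4r)$. By Chebyshev's inequality, a block is marked
with probability at most $\delta_r$ in case (1), and a rich block is unmarked with
probability at most $\delta_r$ in case (2).

A \emph{staircase} is a sequence of adjacent blocks, from the one containing
$(1,0)$ to the one containing $(m,Rm)$, in which each step increases one
coordinate. For $m\ge\ell$, a staircase has at most $n_0:=2(R+1)m/\ell$ blocks, and
there are at most $2^{n_0}$ staircases. Every trail is covered by one. In case (2),
the blocks that are not rich contribute at most $\alpha\ell n_0=m/8$ to
$\sum_s\mu_s$. Since $\mu(Q)\le b\ell$, the staircase covering the trail has at least
$n_1:=m/(8b\ell)$ rich blocks.

Let $\mathcal E$ be the set on which some staircase has at least $n_1/2$ marked
blocks. When $\delta_r\le1$, a union bound shows that both probabilities in the
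statement are at most $4^{n_0}\delta_r^{n_1/2}$. The ratio $n_0/n_1=16b(R+1)$ does
not depend on $r$. So we can fix $r$ for which this bound is at most $e^{-n_1}$.
\end{proof}

\subsection{A Fractional Moment Estimate}

\begin{proposition}\label{prop:frac}
For each integer $R\ge1$ there is $c>0$ with the following property. If $N$ is odd
and large enough, and $\tau$ is large enough depending on $N$ and $R$, then
\[
 \E\,Y_{N,k}^{1/2}\le e^{-cN}\qquad\text{whenever }0\le k\le RN
 \text{ and }|\eta(0)|\le\tau .
\]
\end{proposition}

\begin{proof}
Write $N=2m+1$ and $Y:=Y_{N,k}$. We assume that $\tau\ge8Rm+8$ and that Lemma
\ref{lem:mean} applies. Constants in this proof may depend on $R$. We shall choose
$\beta,\rho,K,q,M,\delta$ in this order, all independent of $N$, $\tau$, $k$ and
$\eta$.

\medskip\noindent\textbf{Paths.}
With $s_N:=N\tau+k$, we have
\[
 Y=\int\one^\top\Phi(s_N,s_{N-1}+\tau)B(s_{N-1})\cdots
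 \Phi(s_1,s_0+\tau)B(s_0)\one\;ds_0\cdots ds_{N-1},
\]
where $-1\le s_0\le0$ and $s_{j+1}\ge s_j+\tau$. Thus the numbers $s_j-j\tau$ are
nondecreasing and lie in $[-1,k]$. A \emph{path} $\pi$ consists of such times and,
for each $j<N$, an entry $(i_j,l_j)$ of $Dh$ that is not identically zero.
Expanding each $B(s_j)$ into its entries,
\[
 Y=\int w(\pi,x)\,d\pi,\qquad
 w(\pi,x)=w_0(\pi,x)\prod_{j=0}^{N-1}B_{i_jl_j}(s_j).
\]
The factor $w_0\ge0$ involves only $\Phi$. By (H3), \emph{$w_0$ does not change when
a time-dependent multiple of $\ee$ is added to $x$.} We have $w\le nL^N$, and the
set of paths has measure at most $n^{2N}(k+1)^N/N!$. So there is a constant
$\Lambda_1\ge1$ with
\begin{equation}\label{eq:mass}
 \int\sup_xw(\pi,x)\,d\pi\le\Lambda_1^N .
\end{equation}
Choose $\beta>0$ with $2\Lambda_1^3\beta^{1/4}\le e^{-1}$.

\medskip\noindent\textbf{Cells.}
Let $q\ge2$ be an integer, and let $o\in\{0,1/q,\dots,(q-1)/q\}$. The \emph{cells}
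with offset $o$ are the time intervals
\[
 I(j,y):=2j\tau+y-1-o+[0,1),\qquad 1\le j\le m,\quad 0\le y\le4Rm ,
\]
with $j,y$ integers. We call $j$ the \emph{row} of the cell. The \emph{core} of a
cell consists of its points at distance at least $1/(2q)$ from both ends.

For each path, $s_{2j}$ lies in a cell $I_j$ of row $j$, and the indices of
$I_1,\dots,I_m$ form a trail, with $4R$ in place of $R$. A given $s_{2j}$ misses the
core of its cell for at most one offset. So we can assign to each path an offset
for which at most $m/q$ of the times $s_2,\dots,s_{2m}$ miss the cores. This splits
$Y$ as $\sum_oY^o$, and it suffices to estimate each of the $q$ terms. Fix $o$, and
consider from now on only the paths assigned to it.

\medskip\noindent\textbf{Raising a cell.}
Let $\psi_I$ be the continuous function that equals $0$ off the cell $I$, equals $1$
on its core, and is affine on the two remaining intervals. Put $\zeta_I:=M\psi_I\ee$,
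and
\begin{align*}
 g_I(t)&:=\dot\zeta_I(t)-M\psi_I(t)\bb
   -h\big((x+\zeta_I)(t-\tau)\big)+h\big(x(t-\tau)\big),\\
 V_I&:=\int|\sigma^{-1}g_I|_2^2\,dt,\qquad
 D_I:=\exp\Big(-\int\langle\sigma^{-1}g_I,dW\rangle-\tfrac12V_I\Big).
\end{align*}
The process $g_I$ is bounded and adapted, and vanishes off $I\cup(I+\tau)$. These
sets are disjoint for distinct cells. On $I$, $g_I$ equals the nonzero deterministic
function $M(\dot\psi_I\ee-\psi_I\bb)$. Therefore
\begin{equation}\label{eq:V}
 c_qM^2\le V_I\le C_{q,M}.
\end{equation}
For a set $A$ of cells, let $\zeta_A:=\sum_{I\in A}\zeta_I$. By \eqref{eq:e},
$x+\zeta_A$ solves \eqref{eq:closed} with $dW$ replaced by
$dW+\sigma^{-1}\sum_{I\in A}g_I\,dt$. Girsanov's theorem gives
\begin{equation}\label{eq:girsanov}
 \E F(x)=\E\Big[F(x+\zeta_A)\prod_{I\in A}D_I\Big]
\end{equation}
for every Borel function $F\ge0$ of the trajectory.

The increments of $W$ can be recovered from $x$ through \eqref{eq:closed}. So $D_I$
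is almost surely a Borel function of the restriction of $x$ to the closure of
$(I-\tau)\cup I\cup(I+\tau)$. Fix such a function $D_I(x)$, defined for all
continuous trajectories. Say that $I$ is \emph{good} for $x$ if
\[
 \sup_I|x|\le\rho\qquad\text{and}\qquad\delta\le D_I(x)\le1,
\]
and that $I$ is \emph{raised} for $x$ if it is good for $x-\zeta_I$. Adding
$\pm\zeta_{I'}$ to $x$, for $I'\ne I$, affects neither these properties nor
$D_I(x)$. We shall take $M>2\rho$, so that no cell is both good and raised.

\medskip\noindent\textbf{Choice of constants.}
Let $t_j:=(2j-\frac12)\tau$. A cell $I$ of row $j$ begins after $t_j+\tau/4$, and
whether it is good is determined by time $t_{j+1}$. Condition on $\F_{t_j}$, and
suppose that $|x(t_j)|\le\tau$. Lemma \ref{lem:moments} bounds the mean of
$\sup_I|x|$ by a constant. Choose $\rho$ so that $\sup_I|x|>\rho$ has probability at
most $\beta/3$.

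By (H2), there is $K$ such that the nonzero entries of $-Dh(y)$ are at least $L/K$
for $|y|\le\rho$. Choose $q\ge4+16K$. Using \eqref{eq:e}, choose $M>2\rho$ so large
that $e^{-c_qM^2/8}\le\beta/3$ and
\begin{equation}\label{eq:kill}
 -Dh(y+M\ee)\le-\tfrac14Dh(y)\qquad\text{for }|y|\le\rho .
\end{equation}
By \eqref{eq:V}, the conditional means of $D_I^{1/2}$ and $D_I^{-1}$ are at most
$e^{-c_qM^2/8}$ and $e^{C_{q,M}}$, respectively. With
$\delta:=\beta e^{-C_{q,M}}/3$, Markov's inequality now gives
\[
 \P(I\text{ is not good}\mid\F_{t_j})\le\beta\qquad\text{on }\{|x(t_j)|\le\tau\}.
\]
Also $\P(|x(t_j)|>\tau)\le C/\tau$, since $|\eta(0)|\le\tau$. By successive
conditioning and a union bound, for each fixed path,
\begin{equation}\label{eq:peierls}
 \P(\text{more than $m/4$ of $I_1,\dots,I_m$ are not good})
 \le2^m\beta^{m/4}+Cm/\tau .
\end{equation}

\medskip\noindent\textbf{Independent coins.}
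The set of raised cells of $x+\zeta_A$ equals $A$ if and only if $x$ has no raised
cell and every cell of $A$ is good for $x$. Split $\E F(x)$ according to the set of
raised cells, and apply \eqref{eq:girsanov} to each term. We obtain
\[
 \E F(x)=\E\Big[1_{\{x\text{ has no raised cell}\}}
 \sum_{A}F(x+\zeta_A)\prod_{I\in A}D_I(x)\Big],
\]
where $A$ ranges over the sets of cells that are good for $x$. Consequently the law
of $x$ can be realized as that of
\[
 x=x^0+\sum_I\varepsilon_I\zeta_I ,
\]
as follows. The \emph{background} $x^0$ has density
$1_{\{\text{no raised cell}\}}\prod_{I\text{ good}}(1+D_I)$ with respect to the law
of $x$; this is a probability density, by the case $F=1$. Given $x^0$, the
$\varepsilon_I\in\{0,1\}$ are independent. If $I$ is good for $x^0$, then
$\varepsilon_I=1$ with probability
\[
 p_I:=\frac{D_I(x^0)}{1+D_I(x^0)}\in[\delta/2,\,1/2].
\]
Otherwise $\varepsilon_I=0$. We work with this realization. Note that every cell that
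is good for $x$ is good for $x^0$.

Call a path \emph{regular} if at least $3m/4$ of its cells are good for $x^0$. Write
$Y^o=Y'+Y''$, where $Y'$ is the contribution of the regular paths. By
\eqref{eq:mass}, \eqref{eq:peierls} and the choice of $\beta$,
\begin{equation}\label{eq:irregular}
 \E Y''\le\Lambda_1^N\big(2^m\beta^{m/4}+Cm/\tau\big)\le2e^{-m}
\end{equation}
when $\tau$ is large enough, depending on $N$.

\medskip\noindent\textbf{Applying the test.}
Condition on $x^0$. Put $\chi_I:=1-\varepsilon_I/p_I$ if $I$ is good for $x^0$, and
$\chi_I:=0$ otherwise. These variables are independent, centered, and bounded by
$b:=2/\delta$. Take $\mathcal E$ from Lemma \ref{lem:test}, with parameters $4R$ and
$b$. Then $\P(\chi\in\mathcal E\mid x^0)\le e^{-cm}$.

Let $\pi$ be a regular path. Since $w_0$ does not depend on the coins,
\[
 w(\pi,x)=w(\pi,x^0)\prod_{j=1}^mr_j^{\,\varepsilon_{I_j}} .
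\]
Here $r_j$ is the ratio of the values of the chosen entry of $Dh$ at
$(x^0+\zeta_{I_j})(s_{2j})$ and at $x^0(s_{2j})$. If $I_j$ is good for $x^0$, then
$r_j\le K$. If moreover $s_{2j}$ lies in the core, then $r_j\le1/4$ by
\eqref{eq:kill}.

Suppose that $w(\pi,x^0)>0$, and reweight the law of the coins in proportion to
$w(\pi,x)$. They remain independent, and only those in $I_1,\dots,I_m$ change their
law. For a good $I_j$, the new mean of $\chi_{I_j}$ is
\[
 1-\frac{r_j}{1-p_{I_j}+p_{I_j}r_j}\ge1-2r_j .
\]
The sum of the new means is therefore at least
\[
 \frac12\Big(\frac{3m}4-\frac mq\Big)-\frac{2Km}q\ge\frac m4 .
\]
Part (2) of Lemma \ref{lem:test} yields
\[
 \E\big[w(\pi,x)1_{\{\chi\notin\mathcal E\}}\,\big|\,x^0\big]
 \le e^{-cm}\,\E\big[w(\pi,x)\,\big|\,x^0\big],
\]
and this is trivial if $w(\pi,x^0)=0$. Integrating over the regular paths and over
$x^0$, we get $\E[Y'1_{\{\chi\notin\mathcal E\}}]\le e^{-cm}\E Y$. Finally, by the
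Cauchy--Schwarz inequality,
\[
 \E(Y^o)^{1/2}\le(\E Y'')^{1/2}
 +\big(\E[Y'1_{\{\chi\notin\mathcal E\}}]\big)^{1/2}
 +(\E Y)^{1/2}\,\P(\chi\in\mathcal E)^{1/2}.
\]
By \eqref{eq:irregular} and Lemma \ref{lem:mean}, this is at most $Ce^{-cm}$.
\end{proof}

\subsection{Exponential Decay}

In Proposition \ref{prop:frac} the delay must grow with $N$. We now fix $N$ and
iterate.

\begin{corollary}\label{cor:block}
There are $N$, $\vartheta>0$ and $\tau_0\ge8/a$ with the following property. Let
$\tau\ge\tau_0$, $\lambda:=1/(N\tau)$ and $V(y):=1+\vartheta|y|$. Then, for every
$\eta$,
\[
 \sum_{k\ge0}e^{\lambda(N\tau+k)}\,
 \E\big[(e^LY_{N,k})^{1/2}\,V(x(N\tau+k))\big]\le\tfrac12V(\eta(0)).
\]
\end{corollary}

\begin{proof}
Let $Z_k:=e^{\lambda(N\tau+k)}(e^LY_{N,k})^{1/2}$. Since $\lambda\le a/8$,
\eqref{eq:crude} gives the deterministic bound
$Z_k\le b_k:=C\Lambda^{N/2}e^{-ak/8}$. Fix $R$ with $\Lambda^{1/2}e^{-aR/8}<1$, so
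that $\sum_{k>RN}b_k\to0$ as $N\to\infty$. For $k\le RN$ and $\tau\ge R$ we have
$e^{\lambda(N\tau+k)}\le e^2$. By Proposition \ref{prop:frac}, we can fix $N$ so that
$\sum_k\E Z_k\le1/4$ whenever $\tau$ is large and $|\eta(0)|\le\tau$.

Let $C_N:=\sum_kb_k$. By Lemma \ref{lem:moments}, the sum in the statement is at most
\[
 \sum_k\E Z_k+\vartheta C_N\big(C+e^{-a\tau}|\eta(0)|\big).
\]
Choose $\vartheta$ with $\vartheta C_NC\le1/4$. Then take $\tau_0$ so large that, in
addition, $C_Ne^{-a\tau_0}\le1/4$ and $C_N\le\vartheta\tau_0/4$. The second term is at
most $V(\eta(0))/4$. So is the first: it is at most $1/4$ if $|\eta(0)|\le\tau$, and
at most $C_N\le\vartheta|\eta(0)|/4$ otherwise.
\end{proof}

From now on $N$, $\tau_0$ and $\lambda$ are as in the corollary. Let $U(t,s)$ be the
solution operator of \eqref{eq:major} on $C([-\tau,0];\R^n)$, and put
\[
 \Gamma_s:=\sup_{t\ge s}e^{2\lambda(t-s)}\|U(t,s)\| .
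\]

\begin{proposition}\label{prop:linear}
If $\tau\ge\tau_0$, then $\E\,\Gamma_s^{1/2}\le C_\tau(1+|\eta(0)|)$ for all $s\ge0$.
\end{proposition}

\begin{proof}
By the Markov property and Lemma \ref{lem:moments}, it suffices to bound
$\E\,\Gamma_0^{1/2}$. Write $\|z\|_*:=\sup_te^{2\lambda t}|z(t)|$. Let $Y_k(s)$ be the
gain $Y_{N,k}$ of the solution restarted at time $s\ge0$; it is
$\F_{s+N\tau+k}$-measurable. Iterating \eqref{eq:cover},
\[
 T^{iN}\one_{[s-1,s]}\le\sum_{k_1,\dots,k_i\ge0}
 \Big(\prod_{l=1}^ie^LY_{k_l}(t_{l-1})\Big)\one_{[t_i-1,t_i]},
\]
where now $t_0:=s$ and $t_l:=t_{l-1}+N\tau+k_l$. The square root is subadditive and
$V\ge1$. So $i$ applications of Corollary \ref{cor:block}, starting with the last
factor, give
\begin{equation}\label{eq:iterate}
 \E\,\|T^{iN}\one_{[s-1,s]}\|_*^{1/2}\le2^{-i}e^{\lambda s}\,\E V(x(s))
 \le C\,2^{-i}e^{\lambda s}(1+|\eta(0)|).
\end{equation}

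Let $z$ solve \eqref{eq:major} with $z\equiv\one$ on $[-\tau,0]$. By positivity,
$\|U(t,0)\|=\sup_{[t-\tau,t]}|z|$. Let $y(t):=\Phi(t,0)\one+(T\one_{[-\tau,0]})(t)$
for $t\ge0$, and $y(t):=0$ for $t<0$. By variation of constants,
$z=\sum_{j\ge0}T^jy$ on $[0,\infty)$. Since $|y(t)|\le C_\tau e^{-at}$, the
computation behind \eqref{eq:crude} shows that
\[
 \sum_{j<N}T^jy\le C_\tau\sum_{s=1}^\infty e^{-as/2}\one_{[s-1,s]} .
\]
Apply $T^{iN}$, use \eqref{eq:iterate}, and sum over $i$ and $s$. The resulting
series $\sum_{i,s}2^{-i}e^{(\lambda-a/4)s}$ converges because $\lambda\le a/8$.
\end{proof}

\section{Small-Gain Theorem}\label{sec:sgt}

\subsection{The Doubled System}

Connect two copies of the open loop to each other, and drive them with the same
noise:
\begin{equation}\label{eq:double}
 dx^\pm=\big[f(x^\pm(t))+h(x^\mp(t-\tau))+v\big]\,dt+\sigma\,dW,
 \qquad x^\pm_0=\eta^\pm .
\end{equation}
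If $\eta^-\le\eta\le\eta^+$, and $x$ solves \eqref{eq:closed} with $x_0=\eta$, then
\begin{equation}\label{eq:sandwich}
 x^-(t)\le x(t)\le x^+(t),\qquad t\ge0 .
\end{equation}
This follows from \eqref{eq:diff} on successive intervals of length $\tau$.

\begin{proposition}\label{prop:double}
Let $\tau\ge\tau_0$, $\eta^-\le\eta^+$, and $d:=x^+-x^-$. Then the event
$G:=\{\sup_{t\ge0}e^{2\lambda t}|d(t)|<\infty\}$ has probability one.
\end{proposition}

\begin{proof}
Let $\bar d:=1+2H/a$. By \eqref{eq:e}, there is a point $y_*$ such that
$|Dh(y)|\le a/2$ for $|y-y_*|\le\bar d+1$.

\medskip\noindent\textbf{Local stability.}
We claim that there is $\delta>0$ such that $\P(G)\ge1/2$ whenever
$|\eta^-(0)-y_*|\le1$ and $\|d_0\|\le\delta$. Let $x$ solve \eqref{eq:closed} with
$x_0=\eta^-$. By \eqref{eq:sandwich} and the Lipschitz continuity of $Df$ and $Dh$,
the function $d$ solves \eqref{eq:major} up to an error of norm at most
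$C\|d_t\|^2$. By Gronwall's inequality, $\|d_t\|\le C\|d_l\|$ for $l\le t\le l+1$, and
\[
 \|d_{l+1}-U(l+1,l)d_l\|\le C\|d_l\|^2 .
\]
By Proposition \ref{prop:linear} and Markov's inequality, there is a constant
$\Gamma$, the same for all these initial states, such that with probability at least
$1/2$ we have $\Gamma_l\le\Gamma e^{\lambda l}$ for all integers $l\ge0$. On this
event,
\[
 e^{2\lambda i}\|d_i\|\le\Gamma\delta
 +C\Gamma e^{3\lambda}\sum_{l<i}e^{-\lambda l}\big(e^{2\lambda l}\|d_l\|\big)^2 .
\]
If $\delta$ is small, induction gives $e^{2\lambda i}\|d_i\|\le2\Gamma\delta$ for all
$i$. This proves the claim.

\medskip\noindent\textbf{Reaching the local basin.}
Now let $\eta^-\le\eta^+$ be arbitrary. By \eqref{eq:diff}, $\|d_t\|\le\bar d$ for all
$t\ge l_0$, where $l_0$ is deterministic. Let $l\ge l_0$, and suppose that
\begin{equation}\label{eq:tube}
 |x^-(t)-y_*|<1\qquad\text{for }l+1\le t\le l+t_* .
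\end{equation}
Then, for $t$ between $l':=l+1+\tau$ and $l+t_*$,
\[
 |d(t)|\le e^{-a(t-l')}\bar d+\frac a2\int_{l'}^te^{-a(t-s)}|d(s-\tau)|\,ds .
\]
By comparison, $|d(t)|\le\bar d\,e^{-\mu(t-l')}$, where $\mu>0$ solves
$\mu+\frac a2e^{\mu\tau}=a$. So we can fix $t_*$ for which \eqref{eq:tube} implies
$\|d_{l+t_*}\|\le\delta$.

On $\{|x^-(l)|\le r\}$, the conditional probability of \eqref{eq:tube} given $\F_l$ is
at least some $p(r)>0$, independent of $l$. Indeed, let $y(t)$ move linearly from
$x^-(l)$ to $y_*$ during $[l,l+1]$, and then stay there. As long as $|x^--y|<1$, the
process $x^--y$ is $\sigma(W-W(l))$ plus an adapted drift bounded in terms of $r$.
Girsanov's theorem and the Cauchy--Schwarz inequality reduce the assertion to the
positivity of Brownian small ball probabilities.

By the claim and the Markov property, $\P(G\mid\F_l)\ge p(r)/2$ on
$\{|x^-(l)|\le r\}$. By Lemma \ref{lem:moments} and Fatou's lemma,
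$\liminf_l|x^-(l)|<\infty$ almost surely, along the integers. Hence
$\limsup_l\P(G\mid\F_l)>0$ almost surely. L\'evy's zero-one law gives $\P(G)=1$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}[Small Gain at Long Delays]\label{thm:main}
Let $f$ and $h$ have bounded, Lipschitz continuous Jacobians, and assume
\emph{(H1)--(H4)}. There are $\tau_0<\infty$ and $\gamma>0$, depending only on $f$,
$h$, $\sigma$ and $\sup|v|$, such that the following hold for every $\tau\ge\tau_0$.
\begin{itemize}
\item[\emph{(1)}] The small-gain condition holds. In particular, $\K_\tau$ has a
unique fixed point $u_*$ and no other point of period two.
\item[\emph{(2)}] The function $\eta_*(\omega)(s):=\K(u_*)(\theta_s\omega)$,
$-\tau\le s\le0$, is the unique equilibrium of the closed loop \eqref{eq:closed}. For
every tempered $r\ge0$ and $\theta$-almost all $\omega$,
\[
 \lim_{t\to\infty}\ \sup_{\|\eta\|\le r(\theta_{-t}\omega)}
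 \|\varphi(t,\theta_{-t}\omega,\eta)-\eta_*(\omega)\|=0 .
\]
\item[\emph{(3)}] Almost surely, for every $r>0$,
\[
 \limsup_{t\to\infty}\frac1t\log\sup_{\|\eta\|\le r}
 \|\varphi(t,\omega,\eta)-\eta_*(\theta_t\omega)\|\le-\frac\gamma\tau .
\]
\end{itemize}
Uniqueness is understood up to null sets.
\end{theorem}

\begin{proof}
Take $N$ and $\tau_0$ from Corollary \ref{cor:block}, and let $\gamma:=2/N$.

(1) Put $u_0^\pm:=\pm H\one$ and $u_{j+1}^\pm:=\K_\tau(u_j^\mp)$. Since $\K_\tau$
reverses order and is bounded by $H$, the sequence $u_j^-$ increases, $u_j^+$
decreases, and
\[
 u_j^-\le\K_\tau^{j+1}(u)\le u_j^+
\]
for every tempered $u$. The limits $u^-\le u^+$ are $\F_0$-measurable, and
$u^\pm=\K_\tau(u^\mp)$ by \eqref{eq:Kcont}. Thus
$x^\pm(t):=\K(u^\pm)(\theta_t\omega)$ is a stationary solution of \eqref{eq:double},
with ordered and $\F_0$-measurable initial states. Proposition \ref{prop:double},
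applied conditionally on $\F_0$, shows that $x^+(t)-x^-(t)\to0$ almost surely. A
continuous stationary process that tends to zero vanishes identically. Hence
$u^+=u^-=:u_*$ on an invariant set of full measure, which proves (1).

(2) Since $\K_\tau(u_*)=u_*$, the process $x_*(t):=\K(u_*)(\theta_t\omega)$ solves
\eqref{eq:closed}. So $\eta_*$ is an equilibrium. Fix $\omega$, and let
$y_j^\pm(s):=\K(u_j^\pm)(\theta_s\omega)$. Consider all solutions of \eqref{eq:closed}
that start at time $-t$ from a state of norm at most $r(\theta_{-t}\omega)$. Let
$\Delta_j^t(s)$ be the supremum of their distances, at time $s$, to the order
interval $[y_j^-(s),y_j^+(s)]$.

We claim that $\Delta_j^t\to0$ as $t\to\infty$, locally uniformly in $s$. For $j=0$
this follows from \eqref{eq:diff} and temperedness, because the input lies between
$u_0^-$ and $u_0^+$. In general, the input at time $s$ lies within
$\min\{2H,L\Delta_j^t(s-\tau)\}$ of the interval
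$[u_{j+1}^-(\theta_s\omega),u_{j+1}^+(\theta_s\omega)]$. So \eqref{eq:diff} gives
\[
 \Delta_{j+1}^t(s)\le o(1)
 +\int_{-t}^se^{-a(s-s')}\min\{2H,L\Delta_j^t(s'-\tau)\}\,ds',
\]
and the claim follows by induction and dominated convergence. As $j\to\infty$,
$y_j^\pm\to x_*$ uniformly on $[-\tau,0]$, by Dini's theorem. This proves the
pullback convergence. Uniqueness follows from (3), since the distance between two
equilibria is stationary.

(3) Apply Proposition \ref{prop:double} with $\eta^\pm\equiv\pm i\one$, for each
positive integer $i$. Then use \eqref{eq:sandwich} with
$i\ge\max\{r,\|\eta_*(\omega)\|\}$.
\end{proof}

\subsection{Examples and Discussion}

\begin{example}[Linear and Nonlinear Plants]
If $f(x)=Ax$, where $A$ is a Hurwitz matrix with nonnegative off-diagonal entries,
then (H1) and (H3) hold. The theorem applies to every $h$ as in (H2), with bounded
Lipschitz Jacobian. This includes Goodwin chains of any length with a logistic
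repression of any steepness.

A nonlinear plant is covered once it has a first-order actuator and sensor:
\[
 \dot p=\alpha\big(-p+k(y(t-\tau))\big),\qquad \dot x=F(x,p),\qquad
 \dot y=\alpha\big(-y+G(x)\big),
\]
with nondegenerate additive noise in $(p,x,y)$. Here $\alpha>0$ is arbitrary,
$\partial_xF$ satisfies (H1) uniformly in $p$, $\partial_pF\ge0$, $DG\ge0$, and $k$ is
as in (H2). All Jacobians are bounded and Lipschitz. Condition (H1) holds with the
vector $(\epsilon\one,\nu,\epsilon^{-1}\one)$ for small $\epsilon$. Condition (H3)
holds because only components of $y$ are measured.
\end{example}

\begin{example}[The Role of the Delay and of the Noise]
Consider
\[
 dx=-\big[x(t)+g\tanh x(t-\tau)\big]\,dt+\sigma\,dW,\qquad g>1 .
\]
If $\sigma=0$, the characteristic has an orbit of period two, and the equation has
a nonconstant periodic solution for all large $\tau$~\cite{MPN86}. If $\sigma\ne0$,
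Theorem \ref{thm:main} applies.

We show that the small-gain condition, at any delay $\tau\ge0$, forces
\begin{equation}\label{eq:large}
 \E\,x_*(0)^2\ge\log g .
\end{equation}
With the notation of the last proof, let $w_j:=y_j^+-y_j^-$ and
$m_j:=\max_\pm(y_j^\pm)^2$. Then $w_0=2g$. Since $\tanh'y\ge e^{-y^2}$,
\[
 w_{j+1}(0)\ge g\int_0^\infty e^{-s}\,\big(e^{-m_j}w_j\big)(-\tau-s)\,ds .
\]
By Jensen's inequality and stationarity,
\[
 \E\log w_{j+1}(0)\ge\E\log w_j(0)+\log g-\E\,m_j(0).
\]
Under the small-gain condition, $\E\log w_j(0)\to-\infty$ and
$\E\,m_j(0)\to\E\,x_*(0)^2$. This proves \eqref{eq:large}.

For $\tau=0$, It\^o's formula gives $\E\,x_*(0)^2\le\sigma^2/2$. So if
$0<\sigma^2<2\log g$, the small-gain condition fails without delay and holds for
long delays. Unlike the deterministic condition, it depends on $\tau$. Inequality
\eqref{eq:large} also shows that the noise does not act by stabilizing the
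deterministic equilibrium $0$. The solutions keep fluctuating with an amplitude of
order one, however small $\sigma$ is, but they forget their initial state.
\end{example}

The theorem has some limitations. The proof gives a very large $\tau_0$, which we
have not tried to estimate. The rate in (3) is asymptotic, and we claim no bound on
the transient that is uniform in $\tau$. Finally, (H3) and the strict signs in (H2)
are what make the effect of a coin on the weight of a path explicit. We do not know
whether they can be removed.

\end{document}
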